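\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bA}{\mathbf A}
\newcommand{\bE}{\mathbf E}
\newcommand{\ff}[2]{#1^{\underline{#2}}}

\begin{document}
\title{How Far the $2$-Row $k$-Column Formulas Can Improve Bounds on Sizes of Constant-Weight Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kang, Kim, and Toan lowered twenty-two upper bounds on $A(n,d,w)$, each by $1$, by adding their $2$-row $k$-column formulas to linear programming. We determine the limit of this method. For all even $d$ with $4\le d<2w\le n$, Delsarte's program together with all these formulas gives a bound at most $2$ below the smaller of the classical bounds of Delsarte and Johnson. An explicit infinite family attains the constant $2$. The gain over Delsarte's bound alone is less than $\sqrt n/4+7/2$, and exceeds $\sqrt n/4$ infinitely often. When $w\ge n/5$, the formulas gain at most $2$ even in the presence of arbitrary further valid linear or semidefinite constraints.
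\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{et} $n,d,w$ be positive integers. An $(n,d,w)$ \emph{constant-weight code} is a nonempty set of binary words of length $n$ and weight $w$ whose pairwise Hamming distances are at least $d$. The maximum size of such a code is written $A(n,d,w)$. The standard reductions leave only the case
\[
d \text{ even},\qquad 4\le d<2w\le n,
\]
which we assume throughout.

We recall the relevant upper bounds in order of appearance. In 1962, Johnson \cite{j} bounded $A(n,d,w)$ by using the integrality of the column weights of a code. Delsarte's linear programming bound followed in 1973 \cite{d}. In 1978, Best \emph{et al.} \cite{bbm} sharpened Delsarte's inequalities for unrestricted codes of odd size. Agrell, Vardy, and Zeger \cite{avz} added many constraints to the constant-weight program in 2000, and Schrijver \cite{s} introduced semidefinite bounds in 2005. In 2011, Kang, Kim, and Toan \cite{kkt} applied the integrality argument to sums of $k$ columns and obtained the \emph{$2$-row $k$-column formulas}. Twenty-two of their twenty-three new bounds improve the previous record by exactly $1$. Kim and Toan \cite{kt} later combined such constraints with Schrijver's program, and Polak \cite{p} obtained bounds from quadruples of codewords. Recently, Tseng and Yu \cite{ty} used the joint integrality of several column sums to lower bounds for unrestricted codes by larger amounts. The gain of $1$ is reported in \cite{kkt,kt} as an observation. We know of no earlier result that limits it.

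In this paper we prove such a limit and show that it is attained. Let $D$ and $J$ be the bounds of Delsarte and Johnson, and let $K$ be the best bound given by Delsarte's inequalities together with all the $2$-row $k$-column formulas. We show that
\begin{equation}\label{main}
\min\{D,J\}-2\ \le\ K\ \le\ \min\{D,J\}
\end{equation}
for all parameters, with equality on the left infinitely often. The left inequality is a lower bound on what the method can give, not on $A(n,d,w)$. Its proof converts an arbitrary solution of Delsarte's program into one that satisfies every formula, so the optimum need not be known.

Section \ref{s2} defines the three bounds and collects the tools. Section \ref{s3} treats $w\ge n/5$, where any further valid convex constraints are allowed. This range contains all the new bounds of \cite{kkt}. Section \ref{s4} treats $w<n/5$, without further constraints, and completes the proof of (\ref{main}). Section \ref{s5} gives the extremal examples and bounds $D-K$.

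\section{Linear programming with the $2$-row $k$-column formulas}\label{s2}

\subsection{Three upper bounds on $A(n,d,w)$}

Put
\[
p=w/n,\qquad v=p(1-p),\qquad \lambda=w-d/2\ge1 .
\]
A \emph{distribution} is a nonnegative real vector $\bA=(A_0,A_d,A_{d+2},\dots,A_{2w})$ with $A_0=1$. Its \emph{size} $|\bA|$ is the sum of its entries. We write $\langle\bA,f\rangle=\sum_iA_{2i}f(i)$, including the term $i=0$. The \emph{equidistant} distribution $\bE_M$ has $A_d=M-1$ and $A_{d+2}=\dots=A_{2w}=0$.

For $0\le j\le w$ let
\begin{equation}\label{hahn}
Q_j(i)={}_3F_2(-j,\,j-n-1,\,-i;\,-w,\,w-n;\,1)
\end{equation}
be the Hahn polynomial, denoted $q(j,i,n,w)$ in \cite{kkt}. In particular,
\[
Q_j(0)=1,\qquad Q_1(i)=1-\frac{i}{nv},\qquad z:=Q_1(d/2)=\frac{\lambda-wp}{nv}.
\]
Put $B_j(\bA)=\langle\bA,Q_j\rangle$ and $b_j(\bA)=|\bA|B_j(\bA)$. We call $\bA$ \emph{feasible} if $B_j(\bA)\ge0$ for $1\le j\le w$. The distance distribution of a code is feasible \cite{d}. Delsarte's bound $D$ is the integer part of the largest size of a feasible distribution.

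Let $P_k(n;x)=\sum_h(-1)^h\binom xh\binom{n-x}{k-h}$, and let $P_k^-(n;x)=\frac12\left(\binom nk-P_k(n;x)\right)$.

\begin{theorem}[Kang, Kim, and Toan \cite{kkt}]
Let $1\le k\le n$ and write $MP_k^-(n;w)=q\binom nk+r$ with integers $q$ and $0\le r<\binom nk$. The distance distribution of a code of size $M$ satisfies
\begin{equation}\label{kkt}
\sum_{i=d/2}^wP_k^-(n;2i)A_{2i}\le\frac2M\left[\left(\binom nk-r\right)q(M-q)+r(q+1)(M-q-1)\right].
\end{equation}
\end{theorem}

The companion formula in \cite{kkt}, which involves $\binom nk-P_k^-$, is equivalent to (\ref{kkt}) for distributions of size $M$.

Let $\tau(x)=\{x\}(1-\{x\})$, where $\{x\}$ is the fractional part. This is the least variance of an integer-valued random variable with mean $x$. The function $\tau$ is even and subadditive, and $\tau(x)\le\min\{|x|,1/4\}$. For $\bA$ of size $M$ define
\[
a_k=\frac{P_k^-(n;w)}{\binom nk},\quad \kappa_k=1-2a_k,\quad \phi_k(i)=\frac{P_k(n;2i)}{\binom nk},\quad V_k(\bA)=\frac M4\langle\bA,\phi_k-\kappa_k^2\rangle .
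\]
The bracket in (\ref{kkt}) equals $\binom nk\left(M^2a_k(1-a_k)-\tau(Ma_k)\right)$. Hence (\ref{kkt}) is equivalent to
\begin{equation}
V_k(\bA)\ge\tau(Ma_k).\tag{$R_k$}
\end{equation}
Since $P_{n-k}(n;x)=(-1)^xP_k(n;x)$, the condition $R_n$ is trivial and $R_{n-k}$ is the same as $R_k$. We therefore take $1\le k\le n/2$.

Let $K$ be the largest integer $M$ for which some feasible distribution of size $M$ satisfies every $R_k$. Let $J$ be the supremum of the positive integers $M$ for which $\bE_M$ satisfies $R_1$. With $Mw=qn+r$ and $0\le r<n$, the latter condition reads
\[
nq(q-1)+2qr\le\lambda M(M-1),
\]
so $J$ is Johnson's bound \cite{j}. We have $a_1=p$ and $V_1=vb_1$. As $Q_1$ is decreasing, $\bE_M$ maximizes $V_1$ among distributions of size $M$. Using also words with disjoint supports, we get
\begin{equation}\label{easy}
\lfloor1/p\rfloor\le A(n,d,w)\le K\le\min\{D,J\}.
\end{equation}
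If $z\ge0$, then $V_1(\bE_M)\ge Mv=M\tau(p)\ge\tau(Mp)$, and so $J=\infty$.

\subsection{Some properties of the polynomials}

We use the following standard facts on the Johnson scheme \cite{d,bcn}. Its $j$th eigenspace has dimension $m_j=\binom nj\frac{n-2j+1}{n-j+1}$ and contains
\[
\Phi_j(u)=(u_1-u_2)(u_3-u_4)\cdots(u_{2j-1}-u_{2j}).
\]
The mean of $\Phi_j$ over the words of weight $w$ at distance $2i$ from $u$ is $Q_j(i)\Phi_j(u)$. With $\omega_i=\binom wi\binom{n-w}i/\binom nw$, we have $\sum_i\omega_iQ_j(i)^2=1/m_j$. The three-term recurrence begins with
\begin{equation}\label{rec}
Q_1^2=\frac1{n-1}+\alpha Q_1+\beta Q_2,
\end{equation}
where
\[
\alpha=\frac{(n-2w)^2}{w(n-w)(n-2)}\le\frac1w,\qquad
\beta=1-\frac1{n-1}-\alpha=\frac{n^2(w-1)(n-w-1)}{(n-1)(n-2)w(n-w)}.
\]
By the Krein conditions, $Q_1Q_2$ is a nonnegative combination of $Q_1,Q_2,Q_3$, and the coefficient of $Q_3$ is positive. Thus
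\begin{equation}\label{sign}
Q_1(i)\le0\ \text{ and }\ Q_2(i)\le0\quad\Longrightarrow\quad Q_3(i)\ge0 .
\end{equation}
We also have
\begin{equation}\label{decay}
|Q_j(i)|\le\left(\frac{w-i}w+\frac i{n-w}\right)^j .
\end{equation}
To see this, take $u$ beginning with $j$ copies of $10$, and a random $u'$ at distance $2i$ from it. Bound $|\Phi_j(u')|$ by $\prod_l(u'_{2l-1}+u'_{2l})$ and expand. A monomial with $h$ odd indices has mean at most $(\frac{w-i}w)^h(\frac i{n-w})^{j-h}$.

\begin{theorem}[Brouwer, Cioab\u a, Ihringer, and McGinnis {\cite[Theorem 3.10]{bcim}}]\label{bcim}
If $i(n-1)\ge w(n-w)$, that is, if $Q_1(i)\le-1/(n-1)$, then $Q_j(i)\ge Q_1(i)$ for all $j$.
\end{theorem}

The next lemma covers the nonpositive values of $z$ that this theorem leaves out. It uses orthogonality in the same way as \cite[Section 3.4]{bcim}.

\begin{lemma}\label{middle}
Suppose that $4\le w\le n/3$ and $-1/(n-1)<z\le0$. Then $Q_3(d/2)\ge0$, and $Q_j(d/2)^2\le(w+1)/m_4$ for $4\le j\le w$.
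\end{lemma}

\begin{proof}
Since $|z|+\alpha<1$, (\ref{rec}) gives $Q_2(d/2)<0$, and (\ref{sign}) applies. The ratios of consecutive terms show that $\omega_{w-t}$ is largest at $t=\lfloor(w+1)^2/(n+2)\rfloor$. This integer is $\lambda$, because
\[
0\le wp-\lambda=nv|z|<\frac12,\qquad 0<\frac{(w+1)^2}{n+2}-wp=\frac{2w(n-w)+n}{n(n+2)}\le\frac12 .
\]
Hence $\omega_{d/2}\ge1/(w+1)$ and $Q_j(d/2)^2\le(w+1)/m_j$. Finally, $m_j$ is nondecreasing for $j\le n/3$.
\end{proof}

We now express $V_k$ through the $b_j$. Write $\ff xj=x(x-1)\cdots(x-j+1)$ and
\[
\pi_j(x)=\frac{\ff xj\,\ff{(n-x)}j}{\ff n{2j}},\qquad
\kappa_{kj}=\frac{P_{k-j}(n-2j;w-j)}{\binom{n-2j}{k-j}} .
\]

\begin{lemma}\label{expand}
Let $c_{kj}=4^jm_j\pi_j(k)\pi_j(w)\kappa_{kj}^2$ for $j\le\min\{k,w\}$, and $c_{kj}=0$ otherwise. Then
\begin{equation}\label{exp}
4V_k=\sum_{j\ge1}c_{kj}b_j,\qquad\sum_{j\ge1}c_{kj}=1-\kappa_k^2 .
\end{equation}
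\end{lemma}

\begin{proof}
Let $S$ be a word of weight $k$. Condition a random word $u$ of weight $w$ on its first $2j$ coordinates. Only the patterns with a single one in each pair contribute to the mean of $(-1)^{u\cdot S}\Phi_j(u)$, and each has probability $\pi_j(w)$. This mean is therefore $(-2)^j\pi_j(w)\kappa_{kj}\Phi_j(S)$, or $0$ if $j>k$. The same computation applies with the two weights exchanged.

The composite of these two averaging operators has kernel $\phi_k$, so its eigenvalue on the $j$th eigenspace is $c_{kj}/m_j$. The kernel $Q_j$ has eigenvalue $1/m_j$ there and $0$ on the other eigenspaces. Thus $\phi_k=\sum_{j\ge0}c_{kj}Q_j$. Now use $c_{k0}=\kappa_k^2$ and $\phi_k(0)=1$.
\end{proof}

Let $X$ be the number of ones of a random word of weight $w$ on $k$ fixed coordinates. Then $a_k$ is the probability that $X$ is odd. The mean of $X$ is $kp$ and its variance is $Y_k/4$, where
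\begin{equation}\label{Y}
Y_k=\frac{4vk(n-k)}{n-1}\ge4(1-p)\,kp\left(1-\frac{kp}w\right).
\end{equation}
Both sides increase with $k$ for $k\le n/2$.

\begin{lemma}\label{bern}
We have $\kappa_k^2\le e^{-Y_k}$. If $kp<1/2$, then $c_{k1}\ge Y_k\kappa_k^2$.
\end{lemma}

\begin{proof}
A hypergeometric variable is distributed as a sum of independent Bernoulli variables \cite{vm,hp}. Let their means, for $X$, be $\theta_l$. Then $\kappa_k=\prod_l(1-2\theta_l)$, so
\[
\kappa_k^2=\prod_l\bigl(1-4\theta_l(1-\theta_l)\bigr)\le e^{-Y_k}.
\]
Take the trace, on the first eigenspace, of the composite operator in the previous proof. This shows that $c_{k1}$ is the mean square of the projection of $(-1)^X$ on that space. By symmetry the projection is a multiple of $X-kp$. Hence $c_{k1}=4\operatorname{Cov}((-1)^X,X)^2/Y_k$. If $kp<1/2$, then every $\theta_l$ is less than $1/2$, and
\[
-\operatorname{Cov}((-1)^X,X)=2\sum_l\theta_l(1-\theta_l)\prod_{h\ne l}(1-2\theta_h)\ge\tfrac12Y_k\kappa_k\ge0 .\qedhere
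\]
\end{proof}

\section{The limit of the formulas for large weights}\label{s3}

Let $\bA$ have size $N>1$, and let $1\le M\le N$. The \emph{thinning} of $\bA$ to size $M$ is obtained by multiplying $A_d,\dots,A_{2w}$ by $(M-1)/(N-1)$. For a code, this is the familiar average distance distribution of its subcodes of size $M$.

\begin{lemma}\label{thin}
Let $\bA'$ be this thinning, and put $\rho=\frac{M(M-1)}{N(N-1)}$ and $s=\frac{M(N-M)}{N-1}$. Then
\begin{equation}\label{th}
b_j(\bA')=\rho\,b_j(\bA)+s,\qquad V_k(\bA')=\rho\,V_k(\bA)+s\,a_k(1-a_k).
\end{equation}
Thinning preserves feasibility. If $M$ and $N$ are integers, it also preserves each $R_k$.
\end{lemma}

\begin{proof}
For every $f$ we have $M\langle\bA',f\rangle=\rho N\langle\bA,f\rangle+sf(0)$. This gives (\ref{th}) and the claim on feasibility.

Take $N$ balls, of which a random number are red, this number having mean $Na_k$ and variance $\tau(Na_k)$. Draw $M$ balls without replacement. Drawing multiplies the first two factorial moments of the number of red balls by $M/N$ and $\rho$. The number drawn therefore has mean $Ma_k$ and variance $\rho\,\tau(Na_k)+s\,a_k(1-a_k)$. It is an integer, so this variance is at least $\tau(Ma_k)$.
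\end{proof}

We shall mostly take $M=N-2>1/p$. In that case
\begin{equation}\label{s}
s=\frac{2M}{M+1}>\frac2{1+p}.
\end{equation}

\begin{theorem}\label{dense}
Suppose that $w\ge n/5$. Let $\mathcal P$ be a convex set of feasible distributions that contains the distance distribution of every $(n,d,w)$ code, and let $N\ge3$ be an integer. If $\mathcal P$ has a member of size at least $N$, then it has a member of size $N-2$ that satisfies every $R_k$.
\end{theorem}

\begin{proof}
Let $M=N-2$. If $M\le1/p$, take the distribution of $M$ words with disjoint supports. Otherwise thin the given member to size $N$ and then to size $M$. The result lies in $\mathcal P$, since thinning is a convex combination with the distribution of a one-word code. By (\ref{exp}), (\ref{th}), and (\ref{s}), it satisfies $4V_k\ge2(1-\kappa_k^2)/(1+p)$. As $\tau\le1/4$, it suffices to show that
\[
\kappa_k^2\le(1-p)/2\qquad\text{for }1/5\le p\le1/2 .
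\]
For $k=1$ the left side is $(1-2p)^2$, which is convex, and the inequality holds at both endpoints. For $k\ge2$ we have $Y_k\ge6.4v$, because $n\ge6$. The function $6.4p(1-p)-\ln\frac2{1-p}$ is concave and positive at both endpoints. Lemma \ref{bern} finishes the proof.
\end{proof}

\begin{example}
All twenty-three parameter sets in \cite{kkt} have $w\ge n/3$. We may define $\mathcal P$ by Delsarte's inequalities, the constraints of \cite{avz} and \cite[Section III]{kkt} with exact sizes of doubly-constant-weight codes, and the semidefinite constraints of \cite{s}. Whatever integer bound this program gives, adding all the formulas (\ref{kkt}) lowers it by at most $2$.
\end{example}

\section{The limit of the formulas for small weights}\label{s4}

In this section, until Theorem \ref{mainthm}, we assume $p<1/5$. Then $n\ge16$ and $v<4/25$. Thinning by $2$ adds only about $2kp$ to $V_k$ when $kp$ is small, so we need a second operation. We move mass to smaller distances, which raises $b_1$ at little cost to the other $b_j$.

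\begin{lemma}\label{shift}
Let $i=w-t$, where $t$ is an integer with $0\le t\le wp$. For $2\le j\le w$,
\[
Q_j(i-1)-Q_j(i)\ge-\frac{2p}{1-p}\bigl(Q_1(i-1)-Q_1(i)\bigr).
\]
\end{lemma}

\begin{proof}
Let $\widetilde Q_j$ denote the Hahn polynomials for length $n-2$ and weight $w-1$. Taking differences term by term in (\ref{hahn}) gives
\[
\frac{Q_j(i-1)-Q_j(i)}{Q_1(i-1)-Q_1(i)}=\frac{j(n+1-j)}n\,\widetilde Q_{j-1}(i-1).
\]
Put $x=\frac t{w-1}$ and $y=\frac{w-1-t}{n-w-1}$. Then $\widetilde Q_1(i-1)=x-y\ge-p/(1-p)$, which settles $j=2$.

We claim that $x+y\le\frac{61}{30}p$. For $t=0$ this follows from $y\le p/(1-p)$. If $t\ge1$, then $w\ge1/p$ and so $w\ge6$. The sum $x+y$ increases with $t$. At $t=wp$ we have $x=p+p/(w-1)$ and $y\le p-p/w$, which proves the claim. For $j\ge3$, (\ref{decay}) now bounds the absolute value of the ratio by
\[
j\left(\tfrac{61}{30}p\right)^{j-1}\le3\left(\tfrac{61}{30}p\right)^2\le\tfrac{25}2p^2\le\frac{2p}{1-p}.\qedhere
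\]
\end{proof}

\begin{proposition}\label{dich}
Let $N\le D$ be an integer with $M=N-2>1/p$. There is a distribution $\bA$ of size $M$, with $b_j(\bA)\ge3/2$ for all $j\ge1$, for which one of the following holds.
\begin{itemize}
\item[(a)] $b_1(\bA)\ge1/(4v)$.
\item[(b)] $\lambda\le wp$ and $\bA=\bE_M$.
\end{itemize}
\end{proposition}

\begin{proof}
Thinning gives a distribution $\bA'$ of size $M$ with all $b_j>2/(1+p)>3/2$. If it satisfies (a), we are done. Otherwise let $t_1=\min\{\lambda,\lfloor wp\rfloor+1\}$, and form $\bA''$ by moving all the mass of $\bA'$ at indices $i>w-t_1$ to the index $w-t_1$. This move is made up of steps covered by Lemma \ref{shift}.

Let $\bA$ be the point of the segment from $\bA'$ to $\bA''$ at which $b_1=1/(4v)$, or let $\bA=\bA''$ if there is no such point. The value of $b_1$ has not decreased, and for $j\ge2$,
\[
b_j(\bA)\ge\frac2{1+p}-\frac{2p}{1-p}\left(\frac1{4v}-\frac2{1+p}\right)=\frac2{1-p}-\frac1{2(1-p)^2}\ge\frac32 .
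\]
Suppose that (a) fails, so that $\bA=\bA''$. If $t_1>wp$, then $Q_1\ge0$ on the support of $\bA$. This gives $b_1\ge M>1/p>1/(4v)$, a contradiction. Hence $t_1=\lambda\le wp$, and (b) holds.
\end{proof}

In both cases, (\ref{exp}) and Lemma \ref{bern} show that
\begin{equation}\label{large}
4V_k(\bA)\ge\tfrac32(1-e^{-Y_k})\ge1\qquad\text{whenever }Y_k\ge1.1 .
\end{equation}

\begin{proposition}\label{casea}
In case (a), $\bA$ satisfies every $R_k$.
\end{proposition}

\begin{proof}
We have $V_1=vb_1\ge1/4$. By (\ref{large}) we may assume that $k\ge2$ and $Y=Y_k<1.1$. Then $kp<1/2$, since otherwise (\ref{Y}) and $w\ge3$ give $Y\ge4/3$. Also $1/(4v)>3/2$ and $Y/(4v)\ge2(n-2)/(n-1)\ge28/15$. By (\ref{exp}) and Lemma \ref{bern},
\begin{align*}
4V_k-1&\ge\tfrac32(1-\kappa_k^2)+\left(\tfrac1{4v}-\tfrac32\right)Y\kappa_k^2-1\\
&\ge\kappa_k^2\left[\tfrac12(e^Y-1)-1+\tfrac{28}{15}-\tfrac32Y\right]
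\ge\kappa_k^2\left[\tfrac14Y^2-Y+\tfrac{13}{15}\right]\ge0 .\qedhere
\end{align*}
\end{proof}

In case (b), $V_k$ can be far below $1/4$, so the fractional parts have to be controlled. Here $1\le\lambda\le wp=np^2$, whence $w\ge6$, $n\ge31$, and $z\le0$. We first show that Johnson's inequality at size $N$ nearly implies $R_k$ at that size.

\begin{lemma}\label{near}
Suppose that case (b) holds and $N\le J$. Let $k\ge2$ and $kp<3/8$, and put $y=(k-1)p$. Then
\[
V_k(\bE_N)\ge\max\{0,1-4y\}\,\tau(Na_k).
\]
\end{lemma}

\begin{proof}
By (\ref{rec}), for every size $m$,
\begin{equation}\label{B2}
\beta B_2(\bE_m)=1+(m-1)z^2-\frac m{n-1}-\alpha B_1(\bE_m).
\end{equation}
Since $B_1(\bE_M)\ge0$, we have $|z|\le1/(M-1)$. Since $\beta\ge1-\frac1{30}-\frac16=\frac45$, it follows that
\[
\frac65\le\beta\,b_2(\bE_M)\le\frac{M^2(n-M)}{(M-1)(n-1)} .
\]
This fails for $M\ge n-1$. Therefore $N\le n$.

For the rest of the proof, $B_j$ and $V_k$ refer to $\bE_N$. As $N\le J$, Lemma \ref{thin} gives $V_1\ge\tau(Np)$, and in particular $B_1\ge0$. We also have $B_j\ge0$ for $j\ge3$. If $z\le-1/(n-1)$, this follows from Theorem \ref{bcim}. Otherwise it follows from Lemma \ref{middle}, because $N\le n$ and
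\[
m_4=\tfrac1{24}n(n-1)(n-2)(n-7)\ge(w+1)(n-1)^2 .
\]

Put $\mu_j=N\ff wj/\ff nj$. Lemma \ref{expand} can be written as
\begin{equation}\label{gW}
V_k=\sum_{j=1}^{\min\{k,w\}}4^{j-1}\binom kjg_jW_j,\qquad
g_j=\frac{\ff{(n-k)}j}{\ff{(n-j)}j}\kappa_{kj}^2,\qquad
W_j=\frac{\ff{(n-w)}j}{\ff{(n-j+1)}j}\mu_jB_j .
\end{equation}
Here $W_1=V_1$, and the fraction in $W_j$ is at least $(1-p)^j$. The fraction in $g_j$ is at least $1-\frac{j(k-j)}{n-2j}$. The probability that a nonnegative integer variable is odd is at most its mean, so $\kappa_{kj}\ge1-\frac{2(k-j)(w-j)}{n-2j}$. The two subtracted terms have sum at most $2(k-j)p<1$. Thus $(1-2(k-j)p)^2\le g_j\le1$. With $\gamma=(1-2y)^2$, we obtain
\begin{equation}\label{g}
g_1\ge\gamma,\qquad g_2(1-p)^2\ge\gamma,\qquad g_3(1-p)^3\ge\gamma\quad(k\ge3).
\end{equation}
The last two inequalities hold because $(1-2y+2p)(1-p)$ and $(1-2y+4p)(1-2p)$ are both at least $1-2y$.

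Let $I$ be the indicator that $X$ is odd. Then
\begin{equation}\label{bonf}
0\le X-I\le2\binom X2,\qquad0\le I-X+2\binom X2\le4\binom X3 .
\end{equation}
The mean of $N\binom Xj$ is $\binom kj\mu_j$. The properties of $\tau$ and the inequality $\tau(\mu_1)\le V_1$ give
\begin{align}
\tau(Na_k)&\le kV_1+k(k-1)\mu_2,\label{t1}\\
\tau(Na_k)&\le kV_1+k(k-1)\tau(\mu_2)+4\binom k3\mu_3 .\label{t2}
\end{align}

\emph{Case 1.} $Q_2(d/2)\ge0$. Then $B_2\ge1$. By (\ref{gW}), (\ref{g}), and (\ref{t1}), we get $V_k\ge\gamma\,\tau(Na_k)$.

\emph{Case 2.} $Q_2(d/2)<0$. Then $B_3\ge1$ by (\ref{sign}). Put $\Delta=p^2N(n-N)/n\ge0$. We claim that
\begin{equation}\label{claim}
W_2\ge(1-p)^2\Delta-\frac{V_1}{n-1},\qquad\tau(\mu_2)\le2\Delta+\frac{V_1}{n-1}.
\end{equation}
For the first inequality, use $(z+\frac1{n-1})^2\ge0$ and $(N-1)z=B_1-1$ in (\ref{B2}). This gives
\[
\beta B_2\ge\frac{n(n-N)}{(n-1)^2}-\left(\alpha+\frac2{n-1}\right)B_1 .
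\]
It remains to note that $W_2=\frac n{n-1}v^2N\beta B_2$, that $V_1=vNB_1$, and that
\[
v\left(\alpha+\frac2{n-1}\right)\le\frac{1-2v}{n-2}\le\frac1n .
\]
For the second inequality, write $\mu_2=\lambda N/n-\eta$, where $\eta=Nv(z+\frac1{n-1})$. Since $\lambda$ is an integer, $\tau(\lambda N/n)\le\lambda\,\tau(N/n)\le\Delta$. From $z\le0$ and $N\le n$ we get $\eta\le V_1/(n-1)$. From $z\ge-1/(N-1)$ we get
\[
-\eta\le\frac{Nv(n-N)}{(N-1)(n-1)}\le\Delta,
\]
because $v/(n-1)\le p/n$ and $1/(N-1)\le p$. This proves (\ref{claim}).

Now put
\[
\varepsilon=\frac{k(k-1)}{n-1}V_1,\qquad U=kV_1+2k(k-1)\Delta+4\binom k3\mu_3+\varepsilon .
\]
By (\ref{t2}) and (\ref{claim}), $U\ge\tau(Na_k)$. By (\ref{gW}), (\ref{g}), and (\ref{claim}),
\[
V_k\ge\gamma(U-\varepsilon)-2\varepsilon\ge\left(\gamma-\frac{3(k-1)}{n-1}\right)U\ge(\gamma-4yp)U,
\]
where the last step uses $3/(n-1)\le4/n\le4p^2$.

Finally, $\gamma-4yp\ge1-4y$ because $p\le y$. Also $\gamma\ge(\frac14+2p)^2\ge2p\ge4yp$ because $y+p<3/8$. The lemma follows in both cases.
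\end{proof}

Thinning by $2$ makes up for the factor lost in this lemma.

\begin{proposition}\label{caseb}
If case (b) holds and $N\le J$, then $\bE_M$ satisfies every $R_k$.
\end{proposition}

\begin{proof}
The condition $R_1$ holds since $M\le J$. If $kp\ge3/8$, then (\ref{Y}) and $w\ge6$ give $Y_k\ge9/8$, and (\ref{large}) applies. So let $k$ and $y$ be as in Lemma \ref{near}.

Put $a=a_k$ and $a'=a-1/N$. By (\ref{bonf}), $kp(1-y)\le a\le kp<3/8$. As $1/N<p$, we have $a'\ge y(1-kp)>0$. In the thinning of $\bE_N$ to $\bE_M$,
\begin{equation}\label{rs}
\rho\ge1-\frac4N,\qquad s\,a(1-a)=2a(1-2a)+\frac{2a(Na-1)}{N-1}\ge2a(1-2a)+2a'^2 .
\end{equation}
Let $x=\lfloor Ma\rfloor+1-Na$. Then $0<x+2a\le1$ and $\tau(Ma)=(x+2a)(1-x-2a)$.

\emph{Case 1.} $x\le0$. Lemma \ref{near} and (\ref{th}) give $V_k(\bE_M)\ge s\,a(1-a)$. If $a\le1/4$, this is at least $2a(1-2a)\ge\tau(Ma)$. If $a>1/4$, it is at least $\frac53\cdot\frac3{16}>\frac14$.

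\emph{Case 2.} $x>0$. Now $\tau(Na)=x(1-x)$. By Lemma \ref{near}, (\ref{th}), and (\ref{rs}),
\begin{align*}
V_k(\bE_M)-\tau(Ma)&\ge4ax+2a'^2-\left(4y+\tfrac4N\right)x(1-x)\\
&\ge4yx^2-4(y-a')x+2a'^2\\
&\ge y\left[4x^2-4kp\,x+2y(1-kp)^2\right]\\
&\ge y\left[2y(1-kp)^2-(kp)^2\right].
\end{align*}
This is nonnegative, since $2y\ge kp$ and $(1-kp)^2>25/64>kp$.
\end{proof}

We now drop the restriction on $p$ and summarize.

\begin{theorem}\label{mainthm}
For all even $d$ with $4\le d<2w\le n$,
\[
\min\{D,J\}-2\le K\le\min\{D,J\}.
\]
In particular, $K\ge D-2$ whenever $d\le2w(n-w)/n$.
\end{theorem}

\begin{proof}
Let $N=\min\{D,J\}$. The upper bound is in (\ref{easy}), which also gives the lower bound when $N-2\le1/p$. Otherwise use Theorem \ref{dense} if $p\ge1/5$, and Propositions \ref{dich}, \ref{casea}, and \ref{caseb} if $p<1/5$. The condition $d\le2w(n-w)/n$ means $z\ge0$, and then $J=\infty$.
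\end{proof}

\section{Attaining the limits}\label{s5}

The constant $2$ in Theorems \ref{dense} and \ref{mainthm} cannot be replaced by the $1$ observed in \cite{kkt}.

\begin{theorem}\label{sharp}
Let $\ell$ be a positive integer with $\ell\equiv23\pmod{58}$, and let
\[
(n,d,w)=(1682\ell+1,\ 697\ell+1,\ 493\ell+1).
\]
Then $J\ge D=2378\ell$ and $K=2378\ell-2$.
\end{theorem}

\begin{proof}
Put $N=2378\ell$, $\delta=(\ell+1)/w$, and $h=p/(1-p)$. We have $w>10^4$, $0.2931<p<0.2932$, and $0<\delta<0.003$. Direct substitution gives
\[
\frac dp=N+\delta,\qquad z=-\frac\delta N,\qquad\frac1{n-1}-hz=\frac1{N(1-p)},\qquad a_2=\frac{41}{29}\,p .
\]
Since $Q_1(w)=-h$, the function $f=(Q_1-z)(Q_1+h)$ vanishes at $i=d/2$ and $i=w$ and is negative between them. Thus $\langle\bA,f\rangle\le f(0)=\frac{N+\delta}{N(1-p)}$. Expanding $f$ by (\ref{rec}), we find that every distribution of size $M$ satisfies
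\begin{equation}\label{dual}
f_1b_1+f_2b_2\le\frac{M(N+\delta-M)}N,
\end{equation}
where
\[
f_1=p+(1-p)(\alpha-z)>0.293,\qquad f_2=(1-p)\beta>0.706 .
\]
Equality holds if only $A_0$, $A_d$, and $A_{2w}$ are nonzero. It follows from (\ref{dual}) that $D\le N$.

Consider the distribution of size $N$ with
\[
A_{2w}=\frac{1+(N-1)z}{h+z}\in(0,2.5),\qquad A_d=N-1-A_{2w}.
\]
It has $B_1=0$, and equality in (\ref{dual}) gives $B_2>0$. For $j\ge3$, (\ref{decay}) gives $A_{2w}|Q_j(w)|\le2.5h^3<0.18$. Since $N<1.5n$, $w+1<n/3$, and $m_4>n^4/27$, Lemma \ref{middle} gives $A_dQ_j(d/2)\ge-4.5/\sqrt n>-0.03$. Hence $B_j>0$ for $j\ge3$, and $D=N$. Moreover $V_1(\bE_N)\ge vN(1-\delta)>1/4$, so $J\ge N$.

Now let $\bA$ be any feasible distribution of size $N-1$. By Lemma \ref{expand},
\[
c_{21}=\frac{8v(n-2w)^2}{(n-1)(n-2)}<0.285<0.975f_1,\qquad
c_{22}=\frac{16nv^2\beta}{n-1}\le16v^2<0.688<0.975f_2 .
\]
So (\ref{dual}) gives $4V_2(\bA)\le0.975(1+\delta)<0.98$. On the other hand,
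\[
(N-1)a_2=\frac{41}{29}\,d-\frac{41}{29}(1+\delta)p .
\]
As $d\equiv24\pmod{29}$, the first term has fractional part $27/29$. The subtracted term lies between $0.414$ and $0.416$. Hence $\{(N-1)a_2\}$ lies between $0.51$ and $0.52$, and $4\tau((N-1)a_2)>0.99$. Thus $\bA$ violates $R_2$.

By Lemma \ref{thin}, no feasible distribution of larger integer size satisfies $R_2$ either. So $K\le N-2$, and Theorem \ref{mainthm} gives equality.
\end{proof}

\begin{example}
For $\ell=23$, Delsarte's bound is $A(38687,16032,11340)\le54694$. The formula with $k=2$ lowers it to $54692$, and all the other formulas together lower it no further.
\end{example}

By Theorem \ref{mainthm}, all but at most $2$ of the gain over Delsarte's bound is already given by Johnson's inequality. We finish by finding how large the whole gain can be.

\begin{theorem}
For all even $d$ with $4\le d<2w\le n$,
\[
D-K<\frac14\sqrt{\frac n{w-d/2}}+\frac72\le\frac{\sqrt n}4+\frac72 .
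\]
If $w\ge8$ is a multiple of $4$, $n=w(w-4)$, and $d=2w-2$, then $D-K\ge w/4>\sqrt n/4$.
\end{theorem}

\begin{proof}
For the upper bound we may assume $J<D$, by Theorem \ref{mainthm}. Then $z<0$, so $\xi=\sqrt{\lambda/n}$ is less than $p$. Put
\[
L=1-\frac1z=\frac{p-\xi^2}{p^2-\xi^2}.
\]
The inequality $B_1\ge0$ gives $D\le L$, and for every $M$,
\begin{equation}\label{V1}
V_1(\bE_M)=\frac{vM(L-M)}{L-1}=(p^2-\xi^2)M(L-M).
\end{equation}
Take $M=J+1$. Then (\ref{V1}) is less than $1/4$, so $\min\{M,L-M\}$ is less than the smaller root $x_0$ of $(p^2-\xi^2)x(L-x)=1/4$. With $u=\sqrt{1-2p+\xi^2}\in[\xi,1-\xi]$, this root is
\[
x_0=\frac1{2(p-\xi^2+\xi u)}=\frac1{1-(u-\xi)^2}.
\]
The first expression and (\ref{easy}) give $x_0\le1/(2v)\le1/p<M$. Hence, by the second expression,
\[
L-M<x_0\le\frac1{4\xi(1-\xi)}\le\frac1{4\xi}+\frac12 .
\]
Theorem \ref{mainthm} gives $K\ge M-3$, and the upper bound follows.

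In the stated family, $p=1/(w-4)$ and $z=-4/(w(w-5))\le-1/(n-1)$. The number $L=(w-1)(w-4)/4$ is an integer, and $\bE_L$ is feasible by Theorem \ref{bcim}. So $D=L$. Take $M=L-(w-4)/4\le L-1$. Then $Mp=(w-2)/4$, so $\tau(Mp)=1/4$, while (\ref{V1}) is at most $(1-p)/4$. Therefore $K\le J\le M-1=D-w/4$.
\end{proof}

\begin{remark}
Theorem \ref{mainthm} concerns the integrality of one sum of columns at a time. It does not restrict constant-weight analogues of the inequalities in \cite{ty}, which involve several sums jointly. For $w<n/5$ it also does not cover programs with additional constraints, because the move in Proposition \ref{dich} increases one entry of the distribution.
\end{remark}

\begin{thebibliography}{99}
\bibitem{avz} E. Agrell, A. Vardy, and K. Zeger, ``Upper bounds for constant-weight codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, pp. 2373--2395, 2000.
\bibitem{bbm} M. R. Best, A. E. Brouwer, F. J. MacWilliams, A. M. Odlyzko, and N. J. A. Sloane, ``Bounds for binary codes of length less than 25,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, pp. 81--93, 1978.
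\bibitem{bcim} A. E. Brouwer, S. M. Cioab\u a, F. Ihringer, and M. McGinnis, ``The smallest eigenvalues of Hamming graphs, Johnson graphs and other distance-regular graphs with classical parameters,'' \emph{J. Combin. Theory Ser. B}, vol. 133, pp. 88--121, 2018; arXiv:1709.09011.
\bibitem{bcn} A. E. Brouwer, A. M. Cohen, and A. Neumaier, \emph{Distance-Regular Graphs}. Springer, 1989.
\bibitem{d} P. Delsarte, ``An algebraic approach to the association schemes of coding theory,'' \emph{Philips Res. Rep. Suppl.}, no. 10, 1973.
\bibitem{hp} S. Hui and C. J. Park, ``The representation of hypergeometric random variables using independent Bernoulli random variables,'' \emph{Comm. Statist. Theory Methods}, vol. 43, 2014.
\bibitem{j} S. M. Johnson, ``A new upper bound for error-correcting codes,'' \emph{IRE Trans. Inf. Theory}, vol. 8, pp. 203--207, 1962.
\bibitem{kkt} B. G. Kang, H. K. Kim, and P. T. Toan, ``Improved linear programming bounds on sizes of constant-weight codes,'' arXiv:1108.5104, 2011.
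\bibitem{kt} H. K. Kim and P. T. Toan, ``Improved semidefinite programming bound on sizes of codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013; arXiv:1212.3467.
\bibitem{p} S. C. Polak, ``Semidefinite programming bounds for constant-weight codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019; arXiv:1703.05171.
\bibitem{s} A. Schrijver, ``New code upper bounds from the Terwilliger algebra and semidefinite programming,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, pp. 2859--2866, 2005.
\bibitem{ty} P.-C. Tseng and W.-H. Yu, ``Integer projections and capacity: new upper bounds for binary codes,'' arXiv:2612.18146, 2026.
\bibitem{vm} V. A. Vatutin and V. G. Mikhailov, ``Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles,'' \emph{Theory Probab. Appl.}, vol. 27, pp. 734--743, 1982.
\end{thebibliography}

\end{document}
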